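# Piecewise Strong Convexity of Neural Networks at Every Level of the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider deep ReLU networks with quadratic error and weight decay. Milne proved that the regularized loss is piecewise strongly convex on an explicit open set. We enlarge that set to its optimal constant, observe that its only possible critical point is the origin, and extend the theorem to all of weight space. At every point, each piece of the loss is strongly convex on a subspace whose codimension is bounded by the number of hidden *neurons* times a normalized training error. The bound holds for all data, does not depend on the sample size, and is sharp up to an absolute constant. It controls the index of every critical point and the dimension of the set of local minima. We also give a second open set on which piecewise strong convexity holds in all directions. For data close to a generic teacher network of full rank and for small weight decay, this set contains all global minimizers, and they are non-zero.

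## 1 Introduction

The loss of a neural network is not convex, yet local methods minimize it well. One explanation is that the loss becomes closer to convex as it decreases. How many directions of negative curvature can remain at a given training error? When do they all disappear? We answer the first question, up to a constant, for ReLU networks with weight decay, and give new answers to the second.

In [5], a network is compared with a spin glass, whose critical points are layered so that low energy goes with low index. The comparison rests on independence assumptions, and removing them is the open problem of [6].

In [14], Milne gave a result with no such assumptions. Let the network have $H$ hidden layers and decay parameter $\lambda$, and put

$$\kappa(W)=r\sqrt{2\ell(W)}\,\|W\|_*^{H-1}.$$

Here $\ell$ is the training error, $r$ bounds the norms of the inputs, and $\|W\|_*$ is the largest operator norm of a weight matrix. The main theorem of [14] is that the regularized loss is piecewise $\theta$-strongly convex where $H(H+1)\kappa<\lambda-\theta$. However, every non-zero critical point has $\kappa\ge\lambda$ (Lemma 4). So that set contains a global minimizer only when the minimizer is zero.

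Our contribution is to cover the whole range of $\kappa$. With $n$ the number of hidden neurons, we prove that

1. the factor $H(H+1)$ can be replaced by $H$, and by nothing smaller,
2. everywhere in weight space, the loss is piecewise $\theta$-strongly convex in all but $10n\kappa/(\lambda-\theta)$ directions, which is the right order,
3. the index plus the nullity of a critical point is at most $10n\kappa/\lambda$, and
4. for data near a generic teacher of full rank, every critical point with training error below a threshold independent of $\lambda$ is a non-zero, non-degenerate local minimum.

A network of width $w$ has about $nw$ weights. Thus, for bounded $\kappa/\lambda$, the proportion of non-convex directions is $O(1/w)$, however large the data set is.

### 1.1 Related Work

The closest work is [14]. We use its setting, its decomposition of the loss into pieces, and its idea of comparing the residual part of the Hessian with weight decay. That paper bounds the norm of the residual part, whereas we bound each of its eigenvalues. Norm bounds for wide networks near random initialization appear in [13].

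A relation between index and loss is derived in [15] from a random matrix model. In [17], the Hessian of a deep *linear* network is shown to have rank at most proportional to the number of hidden neurons. For ReLU networks each sample has its own activation pattern, and a direct rank count gives only $O(nN)$ for $N$ samples. We remove the factor $N$ using a matrix form of the weak type estimate for triangular operators of Matsaev, Gohberg and Krein [9].

Non-degeneracy of regularized losses is studied in [3], for smooth activations with a separate generic decay coefficient for each weight. Error bounds for linear networks are proved in [4]. Section 3.4 treats ReLU networks with ordinary weight decay. It uses known consequences of the rescaling symmetry, namely balancedness [7] and the identities behind the relaxation rate $2\lambda$ [12, 11]. Its rank condition comes from work on functional dimension and local identifiability [10, 2]. The collapse of all weights to zero under large decay is studied in [18, 11].

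## 2 Summary of Results

We first state the results informally. Section 3.1 bounds every eigenvalue of the Hessian, and Sections 3.2 and 3.3 deduce the following.

**Theorem 1.** *For any architecture, any data and any $0<\theta<\lambda$, there are explicit open sets $U_0\subset U_1\subset\cdots$, covering weight space, such that the regularized loss is piecewise $\theta$-strongly convex in codimension $d$ on $U_d$. The set $U_0$ contains the set of [14]. All critical points lie in $U_d$ for some $d=O(n)$, with a constant independent of the widths and the sample size.*

The precise statements are Theorems 3 and 4. In Section 3.4 we also use the positive part of the Hessian of the training error, and reach non-zero minimizers in codimension zero.

**Theorem 2.** *The regularized loss is piecewise strongly convex on a further explicit open set $U^+$. For almost every teacher of full rank, all labels close to its outputs and all small $\lambda$, the global minimizers are non-zero and lie in $U^+$.*

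The precise statements are Lemma 5 and Theorem 5. Section 4 gives examples showing that the bounds behind Theorem 1 are sharp. All proofs are in the Appendix.

## 3 Theoretical Results

The network has $H\ge1$ hidden layers, widths $n_0,\dots,n_H$ and $n_{H+1}=1$. Its weights are $W=(W_0,\dots,W_H)\in\mathbb R^m$ with $W_i\in\mathbb R^{n_i\times n_{i+1}}$, and $n=n_1+\dots+n_H$. With $\sigma$ the ReLU,

$$y(a,W)=\sigma(W_H^T\sigma(\cdots\sigma(W_0^Ta)\cdots)).$$

Given data $(a_k,f_k)_{k=1}^N$ with $\|a_k\|\le r$, and $\lambda>0$, set

$$\ell(W)=\frac1{2N}\sum_{k=1}^N\big(f_k-y(a_k,W)\big)^2,\qquad \ell_\lambda(W)=\ell(W)+\frac\lambda2\|W\|^2 .$$

Here $\|W\|$ is the Euclidean norm. We write $\|W\|_*=\max_i\|W_i\|_2$, and define $\kappa$ as in the introduction, with $0^0=1$.

A *configuration* $s$ is a list of diagonal $0/1$ matrices $S_{p,k}$, one for each layer $1\le p\le H+1$ and each sample $k$. It defines polynomials

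$$y_k^s(W)=S_{H+1,k}W_H^TS_{H,k}\cdots S_{1,k}W_0^Ta_k,\qquad \phi_s(W)=\frac1{2N}\sum_k\big(f_k-y^s_k(W)\big)^2+\frac\lambda2\|W\|^2 .$$

The configuration of a point $W$ records which pre-activations are positive. Let $B_s$ be the closure of the set of points with configuration $s$, and call $s$ *active* at $W$ if $W\in B_s$. On $B_s$ we have $y^s_k=y(a_k,\cdot)$ and $\phi_s=\ell_\lambda$. Since the $B_s$ are closed and finite in number, every configuration active sufficiently near $W$ is active at $W$.

We write $\mathbf H(\cdot)$ for the Hessian. An *averaged Hessian* at $W$ is a convex combination of the matrices $\mathbf H(\phi_s)(W)$ with $s$ active at $W$. If only one configuration is active, this is the Hessian of $\ell_\lambda$.

### 3.1 Estimating Second Derivatives

We want the $j$th eigenvalue of the residual part of the Hessian to decay like $n/j$. Such decay is not preserved by averaging matrices in general, and we must average over arbitrarily many samples. We therefore place the single-sample Hessians in a convex cone on which the decay is controlled by a linear quantity, the trace.

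**Definition 1.** Arrange the coordinates of $(X,X')\in\mathbb R^m\times\mathbb R^m$ into the groups $(X_{p-1},X'_p)$, $0\le p\le H+1$, omitting $X_{-1}$ and $X'_{H+1}$. A $2m\times2m$ matrix $E$ is *admissible* if it is block lower triangular for these groups, its diagonal blocks are symmetric positive semi-definite, and $E+E^T\succeq0$.

**Lemma 1.** *Let $\|a_k\|\le1$ and $\|W\|_*\le1$. For each configuration $s$ and each choice of sign, there is an admissible $E$ with $\operatorname{tr}E\le2n$ and*

$$\pm X^T\mathbf H(y^s_k)(W)X=2\big\langle(0,X),E(X,0)\big\rangle\qquad\text{for all }X\in\mathbb R^m .$$

**Lemma 2.** *The $j$th largest singular value of an admissible $E$ is at most $\frac{5}{2j}\operatorname{tr}E$.*

Lemma 2 is a finite-dimensional form of the classical estimate for Volterra operators [9], and we include a short proof by the determinant method of that theory. Together the two lemmas give our main estimate.

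**Lemma 3.** *For every $W$, the eigenvalues $\mu_1\le\dots\le\mu_m$ of every averaged Hessian at $W$ satisfy*

$$\mu_j\ \ge\ \lambda-\kappa(W)\min\Big\{H,\frac{10n}{j}\Big\},\qquad 1\le j\le m. \tag{1}$$

### 3.2 Piecewise Convexity

**Definition 2.** The loss $\ell_\lambda$ is *piecewise $\theta$-strongly convex in codimension $d$* on an open set $U$ if the following holds. For each $W\in U$ and each $s$ active at $W$, there is a subspace $V\subset\mathbb R^m$ of codimension at most $d$ such that

$$X^T\mathbf H(\phi_s)(W')X\ge\theta\|X\|^2$$

for all $X\in V$ and all $W'$ in a neighbourhood of $W$.

The subspace may depend on $W$ and $s$. For $d=0$ this is exactly the conclusion of [14, Theorem 3].

**Theorem 3 (Piecewise Strong Convexity at Every Level).** *Let $0<\theta<\lambda$ and let $d\ge0$ be an integer. Then $\ell_\lambda$ is piecewise $\theta$-strongly convex in codimension $d$ on the open set*

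$$U_d(\lambda,\theta)=\Big\{W\in\mathbb R^m:\ \kappa(W)\min\Big\{H,\frac{10n}{d+1}\Big\}<\lambda-\theta\Big\}.$$

*The sublevel set $\{\ell_\lambda\le L\}$ lies in $U_d(\lambda,\theta)$ whenever*

$$d+1>\frac{10\,n\,r\,(2L)^{H/2}}{(\lambda-\theta)\,\lambda^{(H-1)/2}} . \tag{2}$$

In particular $U_0(\lambda,\theta)=\{H\kappa<\lambda-\theta\}$. At a given weight norm, this allows a training error $(H+1)^2$ times as large as in [14].

### 3.3 Critical Points and Local Minima

Call $W$ *critical* if $0$ is in the convex hull of the gradients $\nabla\phi_s(W)$ with $s$ active at $W$. At a non-critical point, some direction decreases all active pieces, and hence $\ell_\lambda$, at a linear rate. So the definition includes all differentiable critical points and all local minima, differentiable or not. Let $F=(\frac1N\sum_kf_k^2)^{1/2}$.

**Lemma 4.** *Let $W$ be critical and $\rho=\sqrt{2\ell(W)}$. Then $\lambda\|W\|_*^2\le\rho(F-\rho)$, and either $W=0$ or $\kappa(W)\ge\lambda$.*

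Thus neither the set of [14] nor $U_0$ contains a non-zero critical point. The sets $U_d$ with larger $d$ contain all of them.

**Theorem 4.** *For all data and all $\lambda>0$:*

*(a) At a critical point $W$ with $\rho=\sqrt{2\ell(W)}$, the number of non-positive eigenvalues of any averaged Hessian is at most*

$$\frac{10\,n\,\kappa(W)}{\lambda}\ \le\ 10\,n\,r\,F^{(H-1)/2}\Big(\frac\rho\lambda\Big)^{(H+1)/2}.$$

*(b) For every $q\ge0$, the critical points with $\kappa\le q\lambda$ form a semialgebraic set of dimension at most $10nq$.*

*(c) If (2) holds with $L=F^2/2$, then $U_d(\lambda,\theta)$ contains every critical point, and so every global minimizer.*

Part (a) is a deterministic counterpart of the layering in [5]: a critical point of high index must have high training error. Part (b) extends the isolation of local minima in [14], which is the case of dimension zero.

### 3.4 Isolated Non-zero Minimizers

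For $\tau=(\tau_1,\dots,\tau_H)\in\mathbb R^n$, with $\tau_0=0$ and $\tau_{H+1}=0$, define a diagonal operator on $\mathbb R^m$ by

$$(D_\tau W)_i=W_i\operatorname{diag}(\tau_{i+1})-\operatorname{diag}(\tau_i)W_i .$$

The maps $e^{D_\tau}$ rescale the hidden neurons. They preserve configurations and all the $y^s_k$.

Let $\mathcal N$ be the open set where no column of $W_0,\dots,W_{H-1}$ is zero. On $\mathcal N$, the equation $D_\tau W=0$ forces $\tau_1=0$, then $\tau_2=0$, and so on. Hence $\mathcal T_W=\{D_\tau W:\tau\in\mathbb R^n\}$ has dimension $n$.

**Definition 3.** For $W\in\mathcal N$ set

$$\gamma_s(W)=\min_{X\perp\mathcal T_W,\ \|X\|=1}\ \frac1N\sum_k\langle\nabla y^s_k(W),X\rangle^2,\qquad \eta_s(W)=\max_{\tau\ne0}\frac{\|D_\tau\nabla\phi_s(W)\|}{\|D_\tau W\|}.$$

For $\theta>0$, let $U^+(\lambda,\theta)$ be the set of $W\in\mathcal N$ such that, for every $s$ active at $W$,

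$$\min\{2\lambda,\ \lambda+\gamma_s(W)-H\kappa(W)\}-2\eta_s(W)>\theta. \tag{3}$$

**Lemma 5.** *The set $U^+(\lambda,\theta)$ is open, and $\ell_\lambda$ is piecewise $\theta$-strongly convex in codimension $0$ on it.*

Let $Y(W)=(y(a_k,W))_{k=1}^N$. We say that $W\in\mathcal N$ has *full rank* if only one configuration $s$ is active at $W$ and $\gamma_s(W)>0$. The last condition says that the Jacobian of $Y$ has rank $m-n$, the largest possible. The points of full rank form an open set $\mathcal R$, which does not depend on the labels or on $\lambda$.

**Theorem 5.** *Let $n_0,\dots,n_{H-1}\ge2$ and fix the inputs. For almost every $W^\circ\in\mathcal R$ there is $\epsilon>0$ with the following property. For all labels with $\ell(W^\circ)<\epsilon$ and all $\lambda>0$, every critical point $W$ with $\ell(W)<\epsilon$ lies in $\mathcal R\cap U^+(\lambda,\lambda)$. In particular it is a non-zero isolated local minimum, near which $\ell_\lambda$ is smooth and $\lambda$-strongly convex. If $\ell_\lambda(W^\circ)<\epsilon$, this applies to every global minimizer.*

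Full rank requires $N\ge m-n$. It occurs at every depth.

**Lemma 6.** *Let $n_0=\dots=n_H\ge2$, and draw the inputs independently from a positive density on the ball of radius $r$. Almost surely, $\mathcal R\neq\emptyset$ for all large $N$.*

The proof reads the weights off the kinks of the network, an idea used in [16].

## 4 Examples

We now show that Lemma 3 and Theorem 4 leave only constants to improve. Throughout, $\lambda>0$ is arbitrary. No pre-activation vanishes at the points constructed, so $\ell_\lambda$ is smooth near them.

**Proposition 1.** *Fix any architecture.*

*(a) If $0<c<H$ and $0<\theta<\lambda$, then for some data the set $\{c\kappa<\lambda-\theta\}$ contains a point with $\mu_1<\theta$.*

*(b) For some data there is a manifold of non-zero global minimizers, of dimension $n-H$, on which $\kappa=\lambda$.*

So the constant in $U_0$ and the threshold in Lemma 4 are optimal. Moreover, for general data, a codimension of order $n$ is needed even at global minimizers. Next, (1) is sharp simultaneously in the depth, the width, the norm, the error and $j$.

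**Proposition 2.** *Let $H\ge2$, $n_0=\dots=n_H=w\ge2$ and $1\le j\le m/15$. For all $r,R,\rho>0$ there are data and a point $W$ with $\|W\|_*=R$, $\sqrt{2\ell(W)}=\rho$ and*

$$\mu_j\le\lambda-\frac{\kappa(W)}{250}\min\Big\{H,\frac nj\Big\}.$$

Finally, the linear growth in $\kappa/\lambda$ is attained at critical points.

**Proposition 3.** *Let $H\ge2$, let $d\ge1$ be an integer, and let $n_0,n_1,n_2\ge8d$ with $n_2$ a power of two. For some data there is a critical point with $\kappa=(136d+4)\lambda$ whose Hessian has at least $dn_1/2$ eigenvalues less than or equal to $-\lambda$.*

The index here is at least $n_1\kappa/(280\lambda)$. This matches the bound $10n\kappa/\lambda$ up to a constant whenever the first hidden layer holds a fixed fraction of the neurons.

## 5 Conclusion

Piecewise strong convexity is the first case of a statement valid on all of weight space: the loss has at most $O(n\kappa/\lambda)$ non-convex directions, and this order is attained. With enough data near a teacher of full rank, no such direction remains at the minimizers. We have not optimized the constant $10$, and the threshold in Theorem 5 is not explicit. It would be useful to estimate that threshold for random inputs.

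## 6 Appendix

We write $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for coordinate vectors. The proofs of Theorem 4(b), Theorem 5 and Lemma 6 use the following standard facts [1, 8].

- **(S1)** Closures and semialgebraic images of semialgebraic sets are semialgebraic. Every semialgebraic set is a finite disjoint union of connected smooth manifolds, and its dimension is the largest of their dimensions.
- **(S2)** Semialgebraic maps do not increase dimension, and $\dim(\overline Z\setminus Z)<\dim Z$ for non-empty semialgebraic $Z$.
- **(S3)** A smooth semialgebraic map sends the set where its rank is less than $k$ to a set of dimension less than $k$.

**Proof of Lemma 1.** We drop the index $k$. Define forward and backward vectors by

$$x_0=a,\quad x_p=S_pW_{p-1}^Tx_{p-1},\qquad b_{H+1}=S_{H+1},\quad b_p=S_pW_pb_{p+1}.$$

All of them have norm at most $1$. So the linear maps $A,A':\mathbb R^m\to\mathbb R^n=\bigoplus_{p=1}^H\mathbb R^{n_p}$ given by

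$$(AX)_p=X_{p-1}^Tx_{p-1},\qquad(A'X)_p=X_pb_{p+1}$$

have norm at most $1$. Let $\Pi$ be the block lower triangular $n\times n$ matrix with $\Pi_{pp}=S_p$ and $\Pi_{qp}=S_qW_{q-1}^TS_{q-1}\cdots W_p^TS_p$ for $q>p$. Expanding the product $y^s(W+tX)$ to second order gives

$$X^T\mathbf H(y^s)(W)X=2\sum_{1\le p\le q\le H}\big\langle X_qb_{q+1},\Pi_{qp}X_{p-1}^Tx_{p-1}\big\rangle=2\langle A'X,\Pi AX\rangle. \tag{4}$$

We claim that $\Pi+\Pi^T\succeq0$. If $h=\Pi\alpha$ and $h_0=0$, then $h_p=S_p(W_{p-1}^Th_{p-1}+\alpha_p)$. As $S_p$ is an orthogonal projection,

$$\langle h_p,\alpha_p\rangle=\|h_p\|^2-\langle h_p,W_{p-1}^Th_{p-1}\rangle\ge\tfrac12\|h_p\|^2-\tfrac12\|h_{p-1}\|^2 .$$

Summing over $p$ gives $\langle\Pi\alpha,\alpha\rangle\ge\frac12\|h_H\|^2\ge0$, as claimed.

Set $C(X,X')=AX\pm A'X'$ and $E=C^T\Pi C$, so that $E+E^T\succeq0$. The map $C$ vanishes on groups $0$ and $H+1$. For $1\le p\le H$ it restricts to a map $C_p$ from group $p$ into $\mathbb R^{n_p}$, with $C_pC_p^T\preceq2I$. Hence $E$ is block lower triangular, and its non-zero diagonal blocks are the matrices $C_p^TS_pC_p\succeq0$, of trace at most $2n_p$. The required identity follows from (4). ∎

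**Proof of Lemma 2.** Let $t_1\ge t_2\ge\cdots$ be the singular values of $E$, and assume $t_j>0$. For $z>0$,

$$(I+zE)^T(I+zE)=I+z(E+E^T)+z^2E^TE\succeq I+z^2E^TE .$$

The eigenvalues of $E$ are those of its diagonal blocks, so they are real and non-negative. Therefore

$$(1+z^2t_j^2)^j\le\det(I+z^2E^TE)\le\det(I+zE)^2\le e^{2z\operatorname{tr}E}.$$

Taking $z=2/t_j$ gives $jt_j\le\frac4{\log5}\operatorname{tr}E\le\frac52\operatorname{tr}E$. ∎

**Proof of Lemma 3.** Let $e_k=y(a_k,W)-f_k$ and $R=\|W\|_*$. For $s$ active at $W$,

$$\mathbf H(\phi_s)=\lambda I+\frac1N\sum_k\nabla y^s_k(\nabla y^s_k)^T+\frac1N\sum_ke_k\mathbf H(y^s_k). \tag{5}$$

By homogeneity, $\mathbf H(y^s_k)(W)=rR^{H-1}M_{s,k}$. Here $M_{s,k}$ is the corresponding Hessian for the input $a_k/r$ at the weights $W/R$, or at $0$ if $R=0$. The last term of (5) is thus $\sum_kc_kM_{s,k}$ with $c_k=rR^{H-1}e_k/N$. By Cauchy–Schwarz, $\sum_k|c_k|\le\kappa$.

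By (4), $|X^TM_{s,k}X|\le2\sum_{i<i'}\|X_i\|_F\|X_{i'}\|_F\le H\|X\|^2$. Hence

$$X^T\mathbf H(\phi_s)X\ge(\lambda-H\kappa)\|X\|^2+\frac1N\sum_k\langle\nabla y^s_k,X\rangle^2 . \tag{6}$$

Averaging over $s$ gives $\mu_j\ge\lambda-H\kappa$.

For the other bound, let the averaged Hessian have weights $t_s$. Let $E_{s,k}$ be the matrix of Lemma 1 for $M_{s,k}$ and the sign of $c_k$. Then $E=\sum_{s,k}t_s|c_k|E_{s,k}$ is admissible, and $\operatorname{tr}E\le2n\kappa$. Let $T$ be the $m\times m$ submatrix of $E$ defined by $\langle X',TX\rangle=\langle(0,X'),E(X,0)\rangle$. By (5),

$$\sum_st_s\,X^T\mathbf H(\phi_s)X\ge\lambda\|X\|^2+2\langle X,TX\rangle .$$

Passing to a submatrix does not increase singular values. So Lemma 2 gives a subspace of codimension $j-1$ on which $\|TX\|\le(5n\kappa/j)\|X\|$. The min–max principle now gives $\mu_j\ge\lambda-10n\kappa/j$. ∎

**Proof of Theorem 3.** The set $U_d$ is open because $\kappa$ is continuous. For the convexity statement we may assume $d<m$. If $W\in U_d$ and $s$ is active at $W$, then $\mu_{d+1}>\theta$ for $\mathbf H(\phi_s)(W)$, by Lemma 3. Let $V$ be spanned by orthonormal eigenvectors for $\mu_{d+1},\dots,\mu_m$. Since $\phi_s$ is a polynomial, the lower bound $\theta$ on $V$ persists near $W$.

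If $\ell_\lambda(W)\le L$, then $2\ell(W)\le2L$ and $\|W\|_*^2\le2L/\lambda$. So $\kappa(W)\le r(2L)^{H/2}\lambda^{-(H-1)/2}$, and (2) gives $W\in U_d$. ∎

**Proof of Lemma 4.** Each $y^s_k$ is linear in $W_i$. So for active $s$,

$$\langle\nabla_{W_i}\phi_s(W),W_i\rangle=\lambda\|W_i\|_F^2-\frac1N\sum_k(f_k-y_k)y_k,\qquad y_k=y(a_k,W).$$

The right side does not depend on $s$, so it vanishes at a critical point. Thus all the $W_i$ have the same Frobenius norm $R$. Since $W_H$ is a vector, $R=\|W\|_*$. Cauchy–Schwarz gives

$$\lambda R^2=\frac1N\sum_k(f_k-y_k)f_k-\rho^2\le\rho F-\rho^2 .$$

Also $|y_k|\le rR^{H+1}$, so $\lambda R^2\le\rho rR^{H+1}=\kappa R^2$. ∎

**Proof of Theorem 4.** By Lemma 3, $\mu_j>0$ whenever $j>10n\kappa/\lambda$. By Lemma 4, $\rho\le F$ and

$$\kappa\le r\rho\,(\rho F/\lambda)^{(H-1)/2}\le rF^H\lambda^{-(H-1)/2}.$$

This proves (a) and (c).

The set in (b) is semialgebraic by (S1). Partition it according to the collection of active configurations, and then into connected smooth manifolds. Let $Z$ be one of these. Every active $\phi_s$ equals $\ell_\lambda$ on $Z$. At each point of $Z$ a convex combination of their gradients vanishes, so $\ell_\lambda|_Z$ has zero derivative and is constant.

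Fix $W\in Z$ and a convex combination $\phi=\sum_st_s\phi_s$ of active pieces with $\nabla\phi(W)=0$. Then $\phi$ is constant on $Z$. Differentiating twice along curves in $Z$ gives $X^T\mathbf H(\phi)(W)X=0$ for all $X$ tangent to $Z$ at $W$. By (a), $\mathbf H(\phi)(W)$ is positive definite on a subspace of codimension at most $10nq$. Hence $\dim Z\le10nq$. ∎

**Proof of Lemma 5.** For each $s$, the left side of (3) is continuous on $\mathcal N$. Configurations active near $W$ are active at $W$, so $U^+$ is open.

Invariance of the $y^s_k$ under rescaling gives $\langle\nabla\phi_s(W),D_\tau W\rangle=\lambda\langle W,D_\tau W\rangle$ for all $W$. Taking the gradient in $W$,

$$\mathbf H(\phi_s)D_\tau W=2\lambda D_\tau W-D_\tau\nabla\phi_s .$$

Let $W\in U^+$ with $s$ active, and write $X=X^\parallel+X^\perp$ with $X^\parallel\in\mathcal T_W$ and $X^\perp\perp\mathcal T_W$. This identity and (6) give

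$$\begin{aligned}X^T\mathbf H(\phi_s)X&=\langle\mathbf H(\phi_s)X^\parallel,X^\parallel+2X^\perp\rangle+\langle\mathbf H(\phi_s)X^\perp,X^\perp\rangle\\&\ge2\lambda\|X^\parallel\|^2-2\eta_s\|X\|^2+(\lambda+\gamma_s-H\kappa)\|X^\perp\|^2 .\end{aligned}$$

By (3), $\mathbf H(\phi_s)\succ\theta I$ at $W$, and hence near $W$. ∎

**Proof of Theorem 5.** We first remove an exceptional set of teachers. Let $\Sigma$ be the set of weights for which every column of $W_0,\dots,W_{H-1}$ has norm $0$ or $1$. Normalizing layer by layer shows that every rescaling orbit meets $\Sigma$. It also shows that rescaling gives a semialgebraic bijection

$$(0,\infty)^n\times(\Sigma\cap\mathcal N)\to\mathcal N. \tag{7}$$

We have $\dim(\Sigma\cap\mathcal N)=m-n$. Since each column has at least two entries, $\dim(\Sigma\setminus\mathcal N)<m-n$.

Let $\mathcal K$ be the closed set where more than one configuration is active. Each point of $\mathcal K$ lies in some $B_s$ without having configuration $s$, so $\dim\mathcal K<m$ by (S2). As $\mathcal K$ is invariant under rescaling, (7) gives $\dim(\Sigma\cap\mathcal N\cap\mathcal K)<m-n$.

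The set $\mathcal E_1=Y(\mathbb R^m\setminus\mathcal R)$ is the union of $Y(\Sigma\setminus\mathcal N)$, of $Y(\Sigma\cap\mathcal N\cap\mathcal K)$, and of the image of the points of $\mathcal N\setminus\mathcal K$ where $Y$ has rank less than $m-n$. By (S2) and (S3), $\dim\mathcal E_1<m-n$.

Next, consider the semialgebraic set

$$\Gamma=\Big\{\Big(\frac{W}{1+\|W\|},\,Y(W)\Big):W\in\Sigma\Big\},$$

and let $\mathcal E_2$ be the projection of $\overline\Gamma\setminus\Gamma$ to $\mathbb R^N$. By (S2), $\dim\mathcal E_2<m-n$. If $\tilde W^\nu\in\Sigma$ is an unbounded sequence and $Y(\tilde W^\nu)$ converges, its limit lies in $\mathcal E_2$. Indeed, the first coordinates in $\Gamma$ then accumulate on the unit sphere.

On $\mathcal R$ the map $Y$ has rank $m-n$. So the semialgebraic set $\mathcal R\cap Y^{-1}(\mathcal E_1\cup\mathcal E_2)$ has empty interior, and hence measure zero. Fix $W^\circ\in\mathcal R$ outside it.

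We also need that a critical point $W$ has the least norm in its orbit. We have $\langle\nabla\phi_s(W),D_\tau W\rangle=\lambda\langle W,D_\tau W\rangle$ for every $s$, so criticality gives $\langle W,D_\tau W\rangle=0$ for all $\tau$. The convex function $\tau\mapsto\|e^{D_\tau}W\|^2$ is therefore minimized at $\tau=0$.

Suppose now that no $\epsilon$ works. Then there are labels $f^\nu\to Y(W^\circ)$, parameters $\lambda_\nu>0$, and critical points $W^\nu\notin\mathcal R\cap U^+(\lambda_\nu,\lambda_\nu)$ whose training errors tend to $0$. Thus $Y(W^\nu)\to Y(W^\circ)$.

Since $Y(W^\circ)\notin\mathcal E_2$, representatives of the $W^\nu$ in $\Sigma$ are bounded. By the least norm property, so are the $W^\nu$. Pass to a subsequence converging to some $W^*$. Then $Y(W^*)=Y(W^\circ)\notin\mathcal E_1$, so $W^*\in\mathcal R$. Let $s$ be its configuration.

For large $\nu$ we have $W^\nu\in\mathcal R$, with $s$ the only active configuration. Criticality then gives $\eta_s(W^\nu)=0$. Moreover $\gamma_s(W^\nu)\to\gamma_s(W^*)>0$ and $\kappa(W^\nu)\to0$. So (3) holds with $\theta=\lambda=\lambda_\nu$ for large $\nu$, a contradiction.

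Strong convexity near $W$ follows from Lemma 5. Finally, a global minimizer $W$ is critical and satisfies $\ell(W)\le\ell_\lambda(W^\circ)$. ∎

**Proof of Lemma 6.** Let $w$ be the common width and $M=I-\frac1{2w}\mathbf 1\mathbf 1^T$. Its inverse $I+\frac1w\mathbf 1\mathbf 1^T$ has positive entries. Take $W_0=\dots=W_{H-1}=M$ and $W_H=\mathbf 1$.

Fix neuron $j$ of hidden layer $p$, and put $v=\mathbf 1-\mathbf e_j$. On the input $M^{-p}v$, the pre-activations are positive before layer $p$ and equal to $v$ in layer $p$. In later hidden layers they are positive multiples of $Mv$, whose $j$th entry is negative and whose other entries are equal and positive. The output is positive.

There are therefore two non-empty open cones of inputs, with no zero pre-activations, whose patterns differ only at this neuron. The two corresponding polynomials for the output differ by

$$\beta(W)\,a^TW_0\cdots W_{p-1}\mathbf e_j , \tag{8}$$

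where $\beta$ is a polynomial independent of $a$. At our point, $\beta=1$ if $p=H$, and otherwise $\beta$ is a positive multiple of $\mathbf e_j^TMv\ne0$.

Almost surely, for large $N$, each of these finitely many cones contains $w$ linearly independent samples. Select such samples, and suppose that their outputs have zero derivative in a direction $X$. The derivative in direction $X$ of each cone's polynomial is linear in $a$, so it vanishes for all $a$. We show that $X\in\mathcal T_W$.

Suppose $X_0=\dots=X_{p-2}=0$, which is no condition when $p=1$. Differentiating (8) gives

$$M^{p-1}\big(\beta X_{p-1}\mathbf e_j+\langle\nabla\beta,X\rangle M\mathbf e_j\big)=0 .$$

This holds for each $j$, with its own $\beta$, so $X_{p-1}=W_{p-1}\operatorname{diag}(\tau_p)$ for some $\tau_p$. Subtracting $D_\tau W$, with $\tau$ supported on layer $p$, makes $X_{p-1}=0$. It does not change the earlier blocks or the derivatives of the outputs. After $H$ steps only $X_H$ remains. The cone where all neurons are active, which occurs for $p=H$, then gives $M^HX_H=0$.

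Thus the selected outputs, which are polynomial near $W$, have a Jacobian of rank $m-n$ at and near $W$. The set $\mathcal K$ of the previous proof has empty interior, and any nearby point outside it lies in $\mathcal R$. ∎

**Proof of Proposition 1.** Let $u_0,\dots,u_H$ be unit vectors with positive entries, and let $u_{H+1}=1$. Take one input $a=ru_0$ and the chain $W_i=\delta u_iu_{i+1}^T$, with $\delta>0$. Its output is $r\delta^{H+1}$. With the label $f=r\delta^{H+1}+\rho$, where $\rho\ge0$, we have $\kappa=r\rho\delta^{H-1}$ and

$$\nabla\ell_\lambda(W)=(\lambda-\kappa)W,\qquad\frac{W^T\mathbf H(\ell_\lambda)W}{\|W\|^2}=\lambda-H\kappa+(H+1)r^2\delta^{2H}.$$

For (a), fix a value of $\kappa$ with $c\kappa<\lambda-\theta<H\kappa$. Then take $\delta$ small and choose $\rho$ to give this value.

For (b), the AM–GM inequality gives, for all weights,

$$0\le y(a,W)\le r\Big(\frac{\|W\|^2}{H+1}\Big)^{(H+1)/2},$$

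with equality on the right for chains. So some chain, with $\delta\ge0$, is a global minimizer. For a large label $f$, the origin is not a minimizer, so $\delta>0$. The output of this chain is at most $f$, and the gradient formula gives $\kappa=\lambda$. Varying $u_1,\dots,u_H$ leaves the loss unchanged and traces out a manifold of dimension $n-H$. ∎

**Proof of Proposition 2.** Let $J=\lceil2j/w\rceil$. Since $m=Hw^2+w\le\frac54Hw^2$, we have $j\le(H-1)w^2/6$, and so $J\le(H-1)\lfloor w/2\rfloor$. Put $K=\min\{J,\lfloor w/2\rfloor\}$ and $l=\lceil J/K\rceil$. Then $l\le H-1$ and $J\le Kl\le2J$.

Divide the $w$ coordinates into $K$ blocks, each of size at least $w/(2K)$. For each non-empty union of blocks, with coordinate projection $S$, take the input $r\hat a_S$, where

$$\hat a_S=\big(S+\varepsilon^2(I-S)\big)\mathbf 1/\sqrt w,\qquad0<\varepsilon<1/w .$$

Take $W=R\hat W$, where

$$\hat W_0=\dots=\hat W_{H-2}=I,\qquad\hat W_{H-1}=I-\tfrac\varepsilon w\mathbf 1\mathbf 1^T,\qquad\hat W_H=\mathbf 1/\sqrt w .$$

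No pre-activation vanishes. The last hidden layer has pattern $S$, and all other neurons are active. Let each label be the output plus $\rho$.

The configuration does not depend on $\varepsilon$, and the Hessian converges as $\varepsilon\to0$. As $64\pi<250$, it suffices to prove the bound for the limiting matrix with $64\pi$ in place of $250$.

In the limit, $\hat a_S=S\hat W_H$. For $X_H=0$, the normalized output polynomial along $\hat W+tX$ is

$$\hat a_S^T(I+tX_0)\cdots(I+tX_{H-1})\hat a_S .$$

Let $G$ be the average of $\hat a_S\hat a_S^T$. Including the empty union only decreases this average, and makes the blocks independent fair choices. Hence $G\succeq\frac1{4w}\sum_B\mathbf 1_B\mathbf 1_B^T$, the sum being over blocks. The range of $G$ is thus the span of the $K$ block indicators, and its non-zero eigenvalues are at least $1/(8K)$.

In an orthonormal eigenbasis of $G$, ordered as range followed by kernel, take

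$$X_i=\begin{pmatrix}0&P_i\\Q_i^T&0\end{pmatrix},\qquad P_i,Q_i\in\mathbb R^{K\times(w-K)},\quad 0\le i\le H-1.$$

All first derivatives of the outputs vanish. By (5), the limiting Hessian form is

$$\lambda\|X\|^2-2\kappa\sum_{\alpha,\beta}G_{\alpha\alpha}\sum_{i<i'}(P_i)_{\alpha\beta}(Q_{i'})_{\alpha\beta}.$$

For each of the $K(w-K)$ pairs $(\alpha,\beta)$, the inner sum is the bilinear form of the triangular all-ones matrix of size $H-1$. The $l$th singular value of that matrix is

$$\Big(2\sin\frac{(2l-1)\pi}{4H-2}\Big)^{-1}\ge\frac{2H-1}{(2l-1)\pi}\ge\frac H{\pi l}.$$

So the form is at most $\big(\lambda-\frac{\kappa H}{8\pi Kl}\big)\|X\|^2$ on a subspace of dimension $K(w-K)l\ge Jw/2\ge j$. Finally, $Kl\le2J\le2\max\{1,4j/w\}$ and $n=Hw$. Hence

$$\frac H{8\pi Kl}\ge\frac1{64\pi}\min\Big\{H,\frac nj\Big\}.\qquad∎$$

**Proof of Proposition 3.** *The weights.* The $n_2$ Walsh vectors in $\{\pm1\}^{n_2}$ are orthogonal, form a group under entrywise multiplication, and all have first entry $1$. Choose a subgroup of order $4$ and $d$ of its other cosets. Name the elements of the $l$th coset $\omega_{3l-2},\omega_{3l-1},\omega_{3l},\chi_l$. Then $\chi_l$ is the product of the other three. Put $\omega_0=\mathbf 1$.

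Let $\mathbf e_0,\dots,\mathbf e_{3d},z_1,\dots,z_d$ be distinct coordinate vectors of $\mathbb R^{n_0}$. Define matrices with orthonormal columns by

$$A=(\mathbf e_0,\dots,\mathbf e_{3d}),\quad Z=(z_1,\dots,z_d),\quad\Omega=\frac{(\omega_0,\dots,\omega_{3d})}{\sqrt{n_2}},\quad\Xi=\frac{(\chi_1,\dots,\chi_d)}{\sqrt{n_2}} .$$

Then $A^TZ=0$ and $\Omega^T\Xi=0$. Divide the first hidden layer into $3d+1$ non-empty groups, and let the columns of $Q$ be their normalized indicators. With $\delta=(3d+1)^{-1/2}$ and $u_i=\mathbf 1/\sqrt{n_i}$, take

$$W_0=\delta AQ^T,\qquad W_1=\delta Q\Omega^T,\qquad W_i=u_iu_{i+1}^T\quad(2\le i\le H).$$

Then $\|W\|_*=1$.

*The data.* Consider an input $a$ for which $\xi=A^Ta$ has positive entries. Its second-layer pre-activations are a positive multiple of $\sum_i\xi_i\omega_i$, and the pre-activations of all other layers are positive. For $v\in\{0,1\}^{n_2}$, let $\mathcal O(v)$ be the open convex cone of such inputs whose second-layer pre-activations are non-zero with pattern $v$.

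This cone is non-empty for the following patterns:

- $v=\mathbf 1$, where its closure contains $\mathbf e_0$ and all $\mathbf e_0+\mathbf e_i$;
- $v=v_i:=(\mathbf 1+\omega_i)/2$ for $1\le i\le3d$, where its closure contains $\mathbf e_i$;
- $v=v'_l$, the entrywise majority of $v_{3l-2},v_{3l-1},v_{3l}$, where its closure contains $\mathbf e_{3l-2}+\mathbf e_{3l-1}+\mathbf e_{3l}$.

Each closure also contains every $z_l$. We have the identities

$$\begin{aligned}\mathbf e_0\omega_0^T&=\mathbf e_0\mathbf 1^T,\\ \mathbf e_i\omega_i^T&=2\mathbf e_iv_i^T-(\mathbf e_0+\mathbf e_i)\mathbf 1^T+\mathbf e_0\mathbf 1^T,\\ z_l\chi_l^T&=z_l\big(2v_{3l-2}+2v_{3l-1}+2v_{3l}-4v'_l-\mathbf 1\big)^T .\end{aligned}$$

Counting with multiplicity, they express

$$G=\sum_{i=0}^{3d}\mathbf e_i\omega_i^T+2\sum_{l=1}^dz_l\chi_l^T$$

as a sum of $1+12d+22d$ terms $\pm av^T$, with $\|a\|\le\sqrt2$ and $a\in\overline{\mathcal O(v)}$. In each term write $a=(a+a')-a'$, where $a'\in\mathcal O(v)$ and $\|a'\|\le\frac12$. Both $a+a'$ and $a'$ lie in $\mathcal O(v)$. We obtain

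$$G=\sum_{k=1}^N\varsigma_ka_kv_{(k)}^T,\qquad N=68d+2,$$

with signs $\varsigma_k$, patterns $v_{(k)}$, and inputs $a_k\in\mathcal O(v_{(k)})$ of norm at most $r=2$. Set $f_k=y(a_k,W)+\varsigma_kN\lambda$. Then $\kappa=2N\lambda=(136d+4)\lambda$.

*Criticality.* Let $P=\sum_k\varsigma_ky(a_k,\cdot)$, so that $\nabla\ell_\lambda(W)=\lambda(W-\nabla P(W))$. Near $W$,

$$P=\langle G\operatorname{diag}(g),W_0W_1\rangle,\qquad g=W_2\cdots W_H .$$

At $W$ we have $g=u_2$, and $\tilde G:=G\operatorname{diag}(g)=A\Omega^T+2Z\Xi^T$. Therefore

$$\nabla_{W_0}P=\tilde GW_1^T=W_0,\qquad\nabla_{W_1}P=W_0^T\tilde G=W_1 .$$

The gradient in $g$ is the diagonal of $G^TW_0W_1=\sqrt{n_2}\,\delta^2\Omega\Omega^T$, which is $u_2$. By the chain rule, $\nabla_{W_i}P=u_iu_{i+1}^T=W_i$ for $i\ge2$. So $W$ is critical.

*The index.* For $C\in\mathbb R^{n_1\times d}$ with $Q^TC=0$, take $X_0=ZC^T$, $X_1=C\Xi^T$, and $X_i=0$ for $i\ge2$. Then $X_0W_1=W_0X_1=0$, so all outputs have zero first derivative. By (5),

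$$X^T\mathbf H(\ell_\lambda)X=\lambda\|X\|^2-2\lambda\langle\tilde G,X_0X_1\rangle=2\lambda\|C\|_F^2-4\lambda\|C\|_F^2=-\lambda\|X\|^2 .$$

These directions form a subspace of dimension $d(n_1-3d-1)\ge dn_1/2$. ∎
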